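\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{\textbf{Time to Exact Consensus in Dense Switching
Directed Erd\H{o}s-R\'enyi Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ agents that repeatedly average with their neighbors, using
equal weights, over independent directed Erd\H{o}s-R\'enyi graphs with a fixed
link probability $p\in(0,1)$. Although this algorithm is usually analyzed as an
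asymptotic one, in exact arithmetic the agents hold identical values after
finitely many rounds. We determine the exponential order of this time. As
$n\to\infty$, for every nonconstant initial condition, it equals
$\max(p,1-p)^{-(1+o(1))n^2}$, both with high probability and in expectation. On
this scale, exact agreement is slowest at $p=1/2$. We also show that the rank
of the product of the weight matrices decreases, to first order, linearly in
the logarithm of time, and we find the exponential order of the largest atom of
the limiting weight vector.
\end{abstract}

\section{Introduction}

Repeated local averaging is a basic tool in distributed computation and a
standard model of opinion formation. When the network is redrawn independently
in every round, its limiting behavior is well understood. There are criteria
for almost sure convergence \cite{TJ}, estimates of the speed of convergence
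\cite{FZ,Bajovic}, and bounds on the error of the limit \cite{FH}. For
equal-weight averaging over directed Erd\H{o}s-R\'enyi graphs, Preciado,
Tahbaz-Salehi, and Jadbabaie \cite{PTJ} computed the mean and variance of the
limit, and left the description of its distribution open.

A separate line of work concerns agreement in finite time. Shi \textit{et al.}
\cite{Shi} and Hendrickx \textit{et al.} \cite{HSJ} study when a
\textit{designed} sequence of averaging steps makes all values exactly equal.
The random model of \cite{PTJ} also has this property, for a simple reason: the
complete graph eventually appears. This raises a question that does not seem to
have been considered. How long does exact agreement take, and do the agents
really have to wait for the complete graph?

The question concerns the kernel of a very long product of discrete random
matrices. For a single $n\times n$ Bernoulli matrix, the probability of corank
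$j$ is at most $e^{-cjn}$ \cite{HKSS,Pol}, and the sharp constant was found for
$j=1$ in \cite{Tik}, for fixed $j$ in \cite{JSS}, and for
$j=o(\sqrt{\log n})$ in \cite{SW}. Such estimates do not settle the matter.
Singular weight matrices occur once in every $e^{O(n)}$ rounds, so adding up
the coranks of the factors says nothing beyond that time. The closest results
on products that we know of work modulo a fixed prime or prime power. Nguyen
and Van Peski \cite{NVP} show that the corank of a product of $k$ matrices with
i.i.d. entries then grows logarithmically in $k$, for
$k\le\exp((\log n)^{1-\varepsilon})$, and Lvov \cite{Lvov} gives a quantitative
comparison with products of uniform matrices. Here we need the real kernel of a
product of $e^{\Theta(n^2)}$ factors.

In this paper, we answer the question for every fixed $p\in(0,1)$ as
$n\to\infty$. Let $\beta=\max(p,1-p)$. We prove that, from any nonconstant
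initial condition, exact agreement takes $\beta^{-(1+o(1))n^2}$ rounds with high
probability. For $p\geq1/2$ this is the exponential order of the waiting time
for the complete graph, while for $p<1/2$ it is far shorter. We also describe
what happens on the way: after $\beta^{-\alpha n^2}$ rounds, with $0<\alpha<1$,
the linear map from the initial state to the current state has rank
$(1-\alpha+o(1))n$ with high probability. The main ingredient is a Lyapunov
function that measures the arithmetic structure of the state instead of its
distance from consensus.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} constructs
the Lyapunov function and proves the two main theorems. Section \ref{sec:ill}
illustrates them and applies them to the distribution of the consensus value,
and Section \ref{sec:conc} lists open questions. An auxiliary estimate for a
single matrix is proved in the Appendix.

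\section{Exact Consensus Over Switching Random Graphs}\label{sec:model}

Fix $p\in(0,1)$, and write
\[
q=1-p,\qquad \beta=\max(p,q),\qquad \kappa=\log(1/\beta).
\]
Let $A_1,A_2,\dots$ be independent $n\times n$ matrices with zero diagonal and
independent Bernoulli$(p)$ entries elsewhere. Agent $i$ \textit{listens} to
agent $j$ in round $k$ if $(A_k)_{ij}=1$ or $j=i$. With $D_k$ the diagonal
matrix of row sums of $A_k$, the states evolve by
\begin{equation}\label{eq:update}
\x(k)=W_k\x(k-1),\qquad W_k=(D_k+I_n)^{-1}(A_k+I_n),
\end{equation}
from a deterministic $\x(0)\in\R^n$. We write $W$ for a generic copy of $W_k$
and set $\Phi_k=W_k\cdots W_1$. A vector is \textit{constant} if all its entries
are equal. Our object of study is the \textit{exact consensus time}
\[
T=\min\{k\geq0:\ \x(k)\text{ is constant}\}.
\]
Since the complete graph appears almost surely, $\Phi_k=\mathbf 1\pi^{\top}$
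for all large $k$, where $\pi$ is a random probability vector with rational
entries. The consensus value is $x^*=\pi^{\top}\x(0)$.

Two facts about approximate agreement will be used in Section \ref{sec:ill}.
First, \cite[Theorem 2]{PTJ} states, after simplification, that
\begin{equation}\label{eq:var}
\var(x^*)=\frac{q-q^n}{n\,[\,pn(n-1)+q-q^n\,]}\sum_{i=1}^n[x_i(0)-\bar x(0)]^2,
\end{equation}
where $\bar x(0)$ is the initial average. Second, let
$\osc(\x)=\max_ix_i-\min_ix_i$, which never increases under (\ref{eq:update}).
For large $n$, with probability at least $1/2$, every two agents listen to at
least $p^2n/2$ common agents, each with weight at least $1/n$. Hence
\begin{equation}\label{eq:osc}
\E\osc(W\x)\le(1-p^2/4)\osc(\x).
\end{equation}

Throughout, logarithms are natural, $n$ is sufficiently large in terms of $p$
and the other fixed parameters, and ranks are real unless a field is indicated.
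A \textit{Bernoulli} vector or matrix has independent Bernoulli$(p)$ entries,
including on the diagonal.

\section{Analysis of the Exact Consensus Time}\label{sec:main}

\subsection{Agreement in Two Rounds}

We begin with the mechanism that will turn out to be optimal on the exponential
scale.

\begin{lemma}\label{lem:two}
Uniformly in $1\le d\le n$,
\[
\PP(\rank W_2W_1\le d)\geq\beta^{n(n-d)}e^{-O(n^{3/2}\log n)}.
\]
For $d=1$, the same lower bound holds for the event that $W_2W_1$ equals a
certain deterministic matrix of rank one.
\end{lemma}

\begin{proof}
If $p\geq1/2$, let the first $n-d+1$ agents listen to everybody in round one.
Their rows coincide, so $\rank W_1\le d$. The probability of this event is
$p^{(n-1)(n-d+1)}\geq\beta^{n(n-d)+n}$.

Let $p<1/2$ and $c=\lceil\sqrt n\rceil$. If $d\geq c$, split $n-d+c$ of the
agents into $c$ groups whose sizes differ by at most one, and let each of these
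agents listen to precisely its own group in round one. The groups have at most
$c$ members, so this has probability at least $q^{n(n-d+c)}p^{nc}$. It gives
$\rank W_1\le c+(d-c)=d$.

If $d<c$, do the same with all $n$ agents, so that the state is constant on
each group after round one. Let $n_j$ be the size of group $j$, and let
$b_j\geq1$ be a mode of the binomial law with parameters $n_j$ and $p$. In round
two, let every agent listen to exactly $b_j$ members of group $j$, for every
$j$. These are $nc$ independent requirements. Each has probability at least
$1/(n+1)$ if the agent is outside the group. For the agent's own group the
probability is multiplied by $b_j/(n_jp)\geq1/n$. All agents now compute the
same deterministic combination of the group averages. The total probability is
at least $q^{n^2}p^{nc}(n+1)^{-2nc}$, which suffices since $d<c$.
\end{proof}

\subsection{Reduction to a Finite Field}

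For the converse we must exclude every other route to agreement, however many
rounds it takes. Fix $\varepsilon\in(0,1/10)$ and put
\[
w=\lceil\varepsilon n\rceil,\qquad m=n-4w.
\]
Choose a prime $\ell$ with $\beta^{-n}\le\ell\le2\beta^{-n}$, and let
$\F=\F_\ell$. Then $n<\ell\le2^{n+1}$, so the matrices $W_k$ are well defined
over $\F$. Passing to a large prime field is a familiar device in singularity
problems; see, e.g., \cite{FJLS}.

We call a random vector $Y$ over a field \textit{$r$-diffuse} if its coordinates
are independent and none takes any value with probability greater than $r$. If
$B$ is a fixed matrix of rank $d$ and $H$ is a finite subset of the field, then
\begin{equation}\label{eq:odl}
\PP(\text{all entries of }BY\text{ lie in }H)\le(r|H|)^d.
\end{equation}
This is Odlyzko's argument \cite{Odl}: choose an invertible $d\times d$
submatrix and condition on the coordinates of $Y$ outside its columns. We also
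need the following estimate. The versions cited in the Introduction lack either
the constant or the range, so a proof is given in the Appendix.

\begin{lemma}\label{lem:corank}
An $n\times n$ Bernoulli matrix $B$ satisfies
$\PP(\rank B\le d)\le\beta^{n(n-d)}e^{o(n^2)}$, uniformly in $0\le d\le n$.
\end{lemma}

If a $0/1$ matrix of order at most $n$ has real rank $d'$ and rank $d$ over
$\F$, then it has a nonzero minor divisible by $\ell^{d'-d}$. This minor is at
most $n^n$ in absolute value, so $d'-d\le\kappa^{-1}\log n$. Therefore an
$N\times N$ Bernoulli matrix with $w\le N\le n$ satisfies
\begin{equation}\label{eq:corankF}
\PP(\rank_\F B\le d)\le\beta^{N(N-d)}e^{o(n^2)}.
\end{equation}

Our Lyapunov function will be $\rho^m$, where
\[
\rho(y)=\max_{1\le i\le n}\ \max_{t\in\F}\ \PP\big((Wy)_i=t\big),
\qquad y\in\F^n.
\]
The rows of $W$ are independent, so $Wy$ is $\rho(y)$-diffuse. The event
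$(Wy)_i=t$ can be written in terms of the adjacency entries as
\begin{equation}\label{eq:row}
\sum_{j\neq i}a_{ij}(y_j-t)=t-y_i.
\end{equation}
If some coefficient $y_j-t$ on the left is nonzero, this has probability at
most $\beta$. If all of them vanish and $y$ is nonconstant, it is impossible.
Thus
\begin{equation}\label{eq:rho}
\rho(y)=1\ \text{ if $y$ is constant},\qquad \rho(y)\le\beta\ \text{ otherwise}.
\end{equation}

For a vector $y$ over $\F$ of any length, let $\mu_y$ be the law of
$\sum_j\xi_jy_j$, where $\xi$ is a Bernoulli vector. Define
\[
Q(y)=\max_{s,t\in\F}\mu_{y-t\mathbf 1}(s).
\]
Adding one term $\xi_i(y_i-t)$ to such a sum multiplies its largest atom by a
factor in $[\beta,1]$. In view of (\ref{eq:row}), for $y\in\F^n$ and any
subvector $y'$ of $y$,
\begin{equation}\label{eq:Q}
\rho(y)\le2Q(y)\le2Q(y').
\end{equation}

\subsection{An Arithmetic Lyapunov Function}

Our goal is the inequality $\E\rho(Y)^m\le r^m$ for $r$-diffuse $Y$. We first
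prove a bound of this type with a loss of $8^n$.

\begin{lemma}\label{lem:moment}
If $Y\in\F^{n-2w}$ is $r$-diffuse and $r\geq\beta^m$, then
$\E Q(Y)^{m+w}\le8^nr^{m+w}$.
\end{lemma}

\begin{proof}
Put $N=n-2w=m+2w$ and fix $s\in\F$. Let $B$ be an $N\times N$ Bernoulli matrix
independent of $Y$, and let $B'$ consist of its first $m+w$ rows. Define
\[
G_1=\PP(B'Y=s\mathbf 1,\ \rank_\F B'=m+w\mid Y),\qquad
G_2=\PP(BY=s\mathbf 1,\ \rank_\F B<m+w\mid Y).
\]
A union bound over the choice of $m+w$ linearly independent rows gives
\[
\mu_Y(s)^N=\PP(BY=s\mathbf 1\mid Y)\le2^N\mu_Y(s)^wG_1+G_2.
\]
One of the two terms on the right is at least half of the left side, so
\begin{equation}\label{eq:dich}
\mu_Y(s)^{m+w}\le2^{N+1}G_1+(2G_2)^{(m+w)/N}.
\end{equation}
We now condition on $B$ instead. By (\ref{eq:odl}), $\E G_1\le r^{m+w}$. By
(\ref{eq:odl}), (\ref{eq:corankF}), and $\beta^N/r\le\beta^{2w}$,
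\[
\E G_2\le e^{o(n^2)}\sum_{j=w+1}^Nr^{N-j}\beta^{jN}
\le e^{o(n^2)}N\beta^{2w^2}r^N\le r^N/2.
\]
Jensen's inequality and (\ref{eq:dich}) yield
$\E\mu_Y(s)^{m+w}\le2^{N+2}r^{m+w}$. The same holds for each $Y-t\mathbf 1$.
Summing over the $\ell^2\le4^{n+1}$ pairs $(s,t)$ completes the proof.
\end{proof}

No such loss can be afforded in an inequality that is to be iterated
$e^{\Theta(n^2)}$ times. We remove it by using the remaining $2w$ coordinates.
The idea of treating the coefficients as random and tracking the decay of a
Euclidean norm comes from Tikhomirov \cite{Tik}, and the use of sumset growth
goes back to Hal\'asz \cite{Hal}. For $f:\F\to[0,\infty)$ and $v\in\F$, write
$f^v=f(\cdot+v)$ and $S_vf=qf+pf^v$. With norms taken in counting measure, $S_v$
preserves $\|f\|_1$, and
\begin{equation}\label{eq:decr}
\|S_vf\|_2^2=\|f\|_2^2-pq\|f-f^v\|_2^2.
\end{equation}

\begin{lemma}\label{lem:smooth}
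Let $f\geq0$ be nonzero, with $\|f\|_1^2/\|f\|_2^2\le V<\ell/2$, and let
$h\geq1$ be an integer. Then $\|S_vf\|_2^2\le(1-pq/h^2)\|f\|_2^2$ for all nonzero
$v\in\F$, with at most $2V/h$ exceptions.
\end{lemma}

\begin{proof}
Let $E_h=\{v:\|f-f^v\|_2\le\|f\|_2/h\}$, which contains $0$. Every $v\in E_1$
has $\langle f,f^v\rangle\geq\|f\|_2^2/2$, and
$\sum_v\langle f,f^v\rangle=\|f\|_1^2$. Hence $|E_1|\le2V<\ell$. By the triangle
inequality, the $h$-fold sumset of $E_h$ lies in $E_1$. The Cauchy-Davenport
inequality gives $h(|E_h|-1)+1\le2V$, and (\ref{eq:decr}) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:escape}
For all $\delta\in(0,1)$ and $M>0$ there is $r_0>0$, independent of $n$, with
the following property. If $\beta^m\le r\le r_0$, the vector $Y\in\F^{2w}$ is
$r$-diffuse, and $H\subset\F$ is a fixed set with $|H|\le8/r$, then
\[
\PP(\mu_Y(H)>\delta)\le e^{-Mn}.
\]
\end{lemma}

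\begin{proof}
Let $\gamma\in(0,\delta^4/16)$ be a constant to be chosen, and put
$r_0=\gamma/2$ and $h=\lceil256/\gamma^2\rceil$. Let $f_0$ be the indicator of
$H$, and $f_j=S_{Y_j}f_{j-1}$ for $1\le j\le w$. Say that step $j$
\textit{stalls} if
\[
\|f_{j-1}\|_2^2>\gamma/r\quad\text{and}\quad
\|f_j\|_2^2>(1-pq/h^2)\|f_{j-1}\|_2^2.
\]
Under the first condition, Lemma \ref{lem:smooth} applies with
$V=64/(\gamma r)$, because $r\ell\geq\beta^{-4w}\to\infty$. Given the past,
step $j$ therefore stalls with probability at most $r(1+2V/h)\le\gamma$. Since
$\|f_0\|_2^2\le8/r$, the event $\|f_w\|_2^2>\gamma/r$ forces all but a bounded
number of steps to stall. It has probability at most $2^w\gamma^{w/2}$.

Condition on $Y_1,\dots,Y_w$ and suppose that $\|f_w\|_2^2\le\gamma/r$. The set
$H'=\{f_w>\delta/2\}$ then satisfies $r|H'|\le4\gamma/\delta^2<1$. Writing $Z$
for the last $w$ coordinates of $Y$, and using $f_w\le1$, we have
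\[
\mu_Y(H)=\sum_z\mu_Z(z)f_w(z)\le\delta/2+\mu_Z(H').
\]
For an independent $w\times w$ Bernoulli matrix $B$, (\ref{eq:odl}) and
(\ref{eq:corankF}) give
\[
\E\mu_Z(H')^w=\PP(\text{all entries of }BZ\text{ lie in }H')
\le(4\gamma/\delta^2)^{w/2}+\beta^{w^2/3}.
\]
By Markov's inequality, we obtain altogether
\[
\PP(\mu_Y(H)>\delta)\le(4\gamma)^{w/2}+(16\gamma/\delta^4)^{w/2}
+(2/\delta)^w\beta^{w^2/3}.
\]
As $w\geq\varepsilon n$, this is at most $e^{-Mn}$ if $\gamma$ is small enough.
\end{proof}

\begin{lemma}\label{lem:key}
If $Y\in\F^n$ is $r$-diffuse and $\beta^m\le r\le\beta$, then
$\E\rho(Y)^m\le r^m$.
\end{lemma}

\begin{proof}
Let $L=32^{1/\varepsilon}$, and take $r_0$ from Lemma \ref{lem:escape} with
$\delta=1/(8L)$ and $M=\log(32L)$. By (\ref{eq:Q}), the event $Q(Y)\le r/4$
contributes at most $(r/2)^m$ to the expectation. It suffices to show that the
event $Q(Y)>r/4$ contributes at most $r^m/2$.

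\textit{Case 1: $r\le r_0$.} Write $Y=(Y',Y'')$ with $Y'\in\F^{n-2w}$. By
(\ref{eq:Q}) and Lemma \ref{lem:moment}, the event $Q(Y')>Lr$ contributes at
most
\[
2^m(Lr)^{-w}\,\E Q(Y')^{m+w}\le16^nL^{-w}r^m\le2^{-n}r^m.
\]
Next, condition on a value of $Y'$ with $Q(Y')\le Lr$. For $s,t\in\F$, let
$H_{s,t}=\{z:\mu_{Y'-t\mathbf 1}(s-z)>r/8\}$. Then $|H_{s,t}|\le8/r$ and
\[
\mu_{Y-t\mathbf 1}(s)\le r/8+Lr\,\mu_{Y''-t\mathbf 1}(H_{s,t}).
\]
Thus $Q(Y)>r/4$ requires $\mu_{Y''-t\mathbf 1}(H_{s,t})>\delta$ for some
$(s,t)$. By Lemma \ref{lem:escape}, this has probability at most
$\ell^2e^{-Mn}\le(4L)^{-n}$. Since $\rho(Y)\le2Lr$ here, the contribution is
again at most $2^{-n}r^m$.

\textit{Case 2: $r>r_0$.} For $z\in\F^n$, the law $\mu_z$ is obtained from the
point mass at $0$ by applying $S_{-z_1},\dots,S_{-z_n}$. Use Lemma
\ref{lem:smooth} with $V=16/r_0^2$ and a constant $h>2V$, so that there are no
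exceptions. As long as the Euclidean norm exceeds $r_0/4$, every nonzero $z_j$
reduces it by a fixed factor. Hence there is a constant $j_0$ such that
$\|\mu_z\|_\infty\le\|\mu_z\|_2\le r_0/4$ whenever $z$ has at least $j_0$
nonzero coordinates. Consequently, $Q(Y)>r/4$ implies that some $n-j_0$
coordinates of $Y$ are equal. This has probability at most
\[
n^{j_0}r^{n-j_0-1}\le n^{j_0}\beta^{4w-j_0-1}r^m\le r^m/2.
\]
Since $\rho\le1$, the lemma follows.
\end{proof}

For nonconstant $y\in\F^n$, (\ref{eq:rho}) allows us to apply Lemma
\ref{lem:key} to $Y=Wy$ with $r=\max(\rho(y),\beta^m)$. This gives the Lyapunov
inequality
\[
\E\rho(Wy)^m\le\rho(y)^m+\beta^{m^2}.
\]
It also holds for constant $y$, since then $Wy=y$. Iterating, and recalling
that $\rho=1$ on constant vectors, we obtain
\begin{equation}\label{eq:master}
\PP(\Phi_ky\text{ is constant})\le\rho(y)^m+k\beta^{m^2}
\qquad\text{for all }y\in\F^n\text{ and }k\geq0.
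\end{equation}

\subsection{Consensus Time and Loss of Rank}

We can now return to the real dynamics.

\begin{theorem}\label{thm:time}
Fix $p,\theta\in(0,1)$. For all $n\geq n_0(p,\theta)$, every nonconstant
$\x(0)\in\R^n$, and every $k\geq1$,
\begin{equation}\label{eq:time}
\PP(T\le k)\le\beta^{(1-\theta)n}+k\beta^{(1-\theta)n^2},
\qquad \E T\le\beta^{-(1+\theta)n^2}.
\end{equation}
In particular, as $n\to\infty$, uniformly over nonconstant initial conditions,
\[
\frac{\log T}{n^2}\longrightarrow\log\frac1{\max(p,1-p)}
\]
in probability, and $n^{-2}\log\E T$ has the same limit.
\end{theorem}

\begin{proof}
The products $W_{2j}W_{2j-1}$ are independent, and the state is constant once
one of them has rank one. Lemma \ref{lem:two} with $d=1$ therefore gives the
bound on $\E T$.

For the other bound, choose a nonzero $\mathbb Q$-linear functional $\psi$ on
the rational span of the numbers $x_i(0)-x_1(0)$. Scale it so that the values
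$y_i=\psi(x_i(0)-x_1(0))$ are integers with greatest common divisor one. Since
$y_1=0$, the vector $y$ is nonconstant modulo $\ell$. The matrix $\Phi_k$ fixes
$\mathbf 1$, and its entries are rational with denominators prime to $\ell$.
Hence, if $\Phi_k\x(0)$ is constant, then $\Phi_ky$ is constant over
$\mathbb Q$ and over $\F$. By (\ref{eq:rho}) and (\ref{eq:master}),
\[
\PP(T\le k)\le\beta^m+k\beta^{m^2}.
\]
Taking $\varepsilon=\theta/10$ proves (\ref{eq:time}). The two limits follow
from (\ref{eq:time}) and Markov's inequality, since $\theta$ is arbitrary.
\end{proof}

The rank of $\Phi_k$ is the number of independent linear functionals of $\x(0)$
that can still be recovered from $\x(k)$ by someone who knows the graphs.
Applying (\ref{eq:master}) to a random initial vector shows how fast this
information is lost.

\begin{theorem}\label{thm:rank}
Fix $p\in(0,1)$ and $\alpha>0$, and let $k=k(n)$ satisfy
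$n^{-2}\log k\to\alpha\kappa$. Then
\[
\frac{\rank\Phi_k}{n}\longrightarrow\max(1-\alpha,0)
\]
in probability. If $\alpha>1$, then $\PP(\rank\Phi_k=1)\to1$.
\end{theorem}

\begin{proof}
Let $Y$ be uniform on $\F^n$ and independent of the graphs. It is
$\beta^m$-diffuse, so $\E\rho(Y)^m\le\beta^{m^2}$ by Lemma \ref{lem:key}. Given
$\Phi_k$, the vector $\Phi_kY$ is uniform on the range of $\Phi_k$, which
contains all $\ell$ constant vectors. Averaging (\ref{eq:master}) gives
\[
\E\,\ell^{\,1-\rank_\F\Phi_k}\le(k+1)\beta^{m^2}.
\]
Since $\rank_\F\Phi_k\le\rank\Phi_k$, Markov's inequality bounds
$\PP(\rank\Phi_k\le d)$ by $(k+1)2^n\beta^{m^2-nd}$. As $\varepsilon$ is
arbitrary,
\begin{equation}\label{eq:rank}
\PP(\rank\Phi_k\le d)\le k\beta^{n(n-d)}e^{o(n^2)},
\end{equation}
uniformly in $k\geq1$ and $1\le d\le n$. In the other direction, Lemma
\ref{lem:two} applied to disjoint pairs of rounds gives
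\begin{equation}\label{eq:rank2}
\PP(\rank\Phi_k>d)\le
\exp\big(-\lfloor k/2\rfloor\beta^{n(n-d)}e^{-o(n^2)}\big).
\end{equation}
Suppose that $d/n\to\tau$. The right side of (\ref{eq:rank}) tends to zero if
$\tau<1-\alpha$, and that of (\ref{eq:rank2}) tends to zero if $\tau>1-\alpha$.
When $\alpha>1$, the latter includes the case $d=1$.
\end{proof}

\section{Illustrations and Consequences}\label{sec:ill}

The times in Theorem \ref{thm:time} are too long to simulate for large $n$, so
we illustrate the results analytically.

The exponent $\kappa$ is symmetric about $p=1/2$ and largest there. Below that
point, adding links delays exact agreement in large networks, even though it
reduces the variance (\ref{eq:var}). For $p=0.1$, for example, $\log T$ is about
$0.105\,n^2$, whereas the logarithm of the waiting time for the complete graph
is about $2.303\,n^2$.

The exponent does not depend on the initial condition. Binary opinions and the
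arithmetic progression $x_i(0)=i/n$ simulated in \cite{PTJ} have the same
exponent as generic data. Structure in $\x(0)$ can, however, create a small
chance of early agreement. If $p=1/2$ and $\x(0)=(1,-1,0,\dots,0)^{\top}$, then
$\PP(T=1)\geq2^{-n}$, because it suffices that every agent listens to both or
neither of the first two. So the first term in (\ref{eq:time}) cannot be
dropped, and its exponential rate is sharp at $p=1/2$.

Finally, we turn to the distribution of the limit. The vector $\pi$ is
rational, so its law is discrete. Combining (\ref{eq:rank}) with the variance
formula of \cite{PTJ} gives the size of its largest atom.

\begin{corollary}
For fixed $p\in(0,1)$, as $n\to\infty$,
\[
\max_v\PP(\pi=v)=\beta^{(1+o(1))n^2}.
\]
The same holds for the largest atom of $x^*$ if the entries of $\x(0)$ are
linearly independent over $\mathbb Q$.
\end{corollary}

\begin{proof}
Under the stated independence, $x^*$ determines $\pi$, so it suffices to treat
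$\pi$. The lower bound follows from the last assertion of Lemma \ref{lem:two}.

For the upper bound, fix $v$. Call time $k$ \textit{undecided} if
$\rank\Phi_k>1$ and $v$ lies in the convex hull of the rows of $\Phi_k$. Both
the rank and the hull are nonincreasing in $k$, and the hull always contains
$\pi$. Condition on the past at an undecided time $k$. Choose a nonconstant
column $j$ of $\Phi_k$, and let $\Delta$ be its oscillation. This column evolves
by (\ref{eq:update}) and has consensus value $\pi_j$. We have
$|\pi_j-v_j|\le\Delta$, and (\ref{eq:var}) gives
$\E(\pi_j-v_j)^2\geq c\Delta^2n^{-3}$ for some $c=c(p)>0$. Hence
\[
\PP(|\pi_j-v_j|>\Delta n^{-2})\geq cn^{-3}-n^{-4}.
\]
By (\ref{eq:osc}), column $j$ of $\Phi_{k+n}$ has oscillation at most
$\Delta n^{-2}$, except with probability at most $n^2(1-p^2/4)^n$. When both
events occur, $v$ has left the hull. So time $k+n$ is undecided with conditional
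probability at most $1-n^{-4}$, and time $n^8$ is undecided with probability at
most $e^{-n^3}$. By (\ref{eq:rank}),
\[
\PP(\pi=v)\le e^{-n^3}+\PP(\rank\Phi_{n^8}=1)\le\beta^{(1-o(1))n^2}.\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

We have found the exponential order of the exact consensus time for
equal-weight averaging over switching directed Erd\H{o}s-R\'enyi graphs with
fixed $p$. The same constant, $\log(1/\max(p,1-p))$, governs the loss of rank of
the transition matrix and the largest atom of the limiting weights. No sequence
of rounds improves on the two-round mechanism of Lemma \ref{lem:two} at this
scale.

Our proofs need $p$ to be fixed and the rows of $W_k$ to be independent. We
leave open the sparse regime $p=c/n$, the case of undirected graphs, and the
lower-order terms of $\log T$.

\appendix[Rank of a Single Bernoulli Matrix]

Here we prove Lemma \ref{lem:corank}. Apart from $n,p,\beta,\kappa$, notation is
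local to the Appendix. We condition the matrix on having low rank and expose it
one row and one column at a time. If the rank does not increase, a certain
bilinear form in the new row and column must equal $0$ or $1$. We show that
this is unlikely unless the row and column together have lost much of their
entropy. Related statements about inner products appear in \cite{KW,RY}. The
amplification in (\ref{eq:amp}) is due to Bourgain \cite{Bou}.

Fix $\eta\in(0,1)$ and a prime $g$ with $\log(g/3)\geq2/\eta^2$. We write
$\lambda$ for the Bernoulli product law on $\{0,1\}^t\subset\F_g^t$, for any
$t$, and $\Ent$ and $\KL$ for entropy and relative entropy. Given an integer $h$
and a measure $\mu$ on $\F_g^t$, let $\tilde\mu$ be the convolution of $h$
copies of $\mu$ and $h$ copies of its reflection $\mu(-\,\cdot)$.

\begin{lemma}\label{lem:young}
There is $h=h(p,\eta,g)$ such that, for all $t$ and all $u\geq0$, every measure
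$\mu\le\beta^{-u}\lambda$ on $\{0,1\}^t$ of mass at most one satisfies
$\|\tilde\mu\|_\infty\le g^{u-(1-\eta)t}$.
\end{lemma}

\begin{proof}
For large $h$, define $\sigma>1$ by $1-1/\sigma=(\log g)/(2h\kappa)$. Let
$\xi^1,\dots,\xi^{2h}$ be independent with law $\lambda$. We claim that, for all
functions $\phi_i\geq0$ and all $z\in\F_g^t$,
\begin{equation}\label{eq:young}
\E\Big[\mathbf 1\Big\{\sum_i(-1)^i\xi^i=z\Big\}\prod_i\phi_i(\xi^i)\Big]
\le g^{-(1-\eta)t}\prod_i\|\phi_i\|_{L^\sigma(\lambda)}.
\end{equation}
Let $t=1$. By homogeneity, assume that each $\nu_i=\phi_i\lambda$ is a
probability law, so that the left side is a probability. Every norm on the right
is at least one. Since $\lambda\le\beta$ pointwise, Jensen's inequality also
gives
\[
\|\phi_i\|_{L^\sigma(\lambda)}^\sigma\geq\beta^{1-\sigma}\sum_x\nu_i(x)^\sigma
\geq\exp\big((\sigma-1)(\kappa-\Ent\nu_i)\big).
\]
If at most $\eta h$ of the $\nu_i$ have entropy above $\eta\kappa/2$, the
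product of the norms is at least $g^{(1-\eta/2)^2}\geq g^{1-\eta}$, and
(\ref{eq:young}) holds. Otherwise, more than $\eta h$ of these laws have all
their nontrivial Fourier coefficients on $\F_g$ bounded in modulus by some
$\zeta=\zeta(p,\eta,g)<1$. The left side is then at most
$1/g+\zeta^{\eta h}$, which is at most $g^{\eta-1}$ for large $h$.

The general case follows by induction on $t$. Condition on the first $t-1$
coordinates of all the $\xi^i$ and apply the case $t=1$ to the last coordinate.
Then apply the induction hypothesis to the functions
$x\mapsto\|\phi_i(x,\cdot)\|_{L^\sigma(\lambda)}$.

Finally, take every $\phi_i$ equal to $\phi=\mu/\lambda$. Since $\mu$ has mass
at most one,
$\|\phi\|_{L^\sigma(\lambda)}^{2h}\le\|\phi\|_\infty^{2h(1-1/\sigma)}\le g^u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corank}]
Let $X$ have the law of $B$ conditioned on $\rank B\le d$. Its relative entropy
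with respect to the law of $B$ is $D=-\log\PP(\rank B\le d)$. From now on ranks
are taken over $\F_g$; the rank of $X$ is still at most $d$.

\textit{Step 1: the order of exposure.} Let $X_{a,b}$ be the upper left
$a\times b$ block of $X$. For $0\le a,b<n$, let $R\in\{0,1\}^b$ be the row just
below this block, and $C\in\{0,1\}^a$ the column just to its right. Let $I(a,b)$
be the mutual information of $R$ and $C$ given $X_{a,b}$, and put
$e(a,b)=\Ent(X_{a,b})$. The block $X_{a+1,b+1}$ consists of $X_{a,b}$, $R$, $C$,
and one corner bit. Therefore
\[
I(a,b)\le e(a+1,b)+e(a,b+1)-e(a,b)-e(a+1,b+1)+\log2.
\]
Telescoping gives $\sum_{a,b}I(a,b)\le n^2\log2-e(n,n)\le n^2$. Hence some
integer $s\in[0,\eta n]$ satisfies
\begin{equation}\label{eq:info}
\sum_{a=0}^{n-s-1}I(a,a+s)\le n/\eta.
\end{equation}
Set $b=a+s$, let $r_a$ be the rank of $X_{a,b}$, and let
$\Delta_a=r_{a+1}-r_a\in\{0,1,2\}$.

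\textit{Step 2: the cost of a row and a column.} Given $X_{a,b}$, let $\mu$ and
$\nu$ be the conditional laws of $R$ and $C$. Let $u_a$ and $v_a$ be the least
nonnegative integers with $\mu(R)\le\beta^{-u_a}\lambda(R)$ and
$\nu(C)\le\beta^{-v_a}\lambda(C)$. The positive part of
$\log(\mu(R)/\lambda(R))$ is at least $\kappa(u_a-1)$. Its negative part has
conditional mean at most $\sum_x\lambda(x)=1$. So
$\E\KL(\mu\|\lambda)\geq\kappa\E u_a-2$, and likewise for $\nu$. By the chain
rule, and superadditivity of relative entropy with respect to a product law,
\begin{equation}\label{eq:chain}
D\geq\kappa\sum_{a=0}^{n-s-1}\E(u_a+v_a)-4n.
\end{equation}

\textit{Step 3: two unlikely events.} Let $U$ and $V$ be the row and column
spaces of $X_{a,b}$. They carry the well-defined nondegenerate pairing
$\langle y^{\top}X_{a,b},X_{a,b}z\rangle=y^{\top}X_{a,b}z$. Define
\begin{align*}
\mathcal E_a&=\{R\in U,\ u_a\le b-r_a-\eta n\}\cup
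\{C\in V,\ v_a\le a-r_a-\eta n\},\\
\mathcal F_a&=\{R\in U,\ C\in V,\ \langle R,C\rangle\in\{0,1\},\
u_a+v_a\le a+b-r_a-3\eta n\}.
\end{align*}
By (\ref{eq:odl}), $\lambda(U)\le\beta^{b-r_a}$ and
$\lambda(V)\le\beta^{a-r_a}$. Hence $\PP(\mathcal E_a)\le2\beta^{\eta n}$.

We first bound the probability of $\mathcal F_a$ under $\mu\otimes\nu$. Fix
nonnegative integers $u,v$ with $u+v\le a+b-r_a-3\eta n$. Let $\mu_u$ be the
restriction of $\mu$ to $\{R\in U,\ u_a=u\}$, and define $\nu_v$ in the same
way. For a nontrivial additive character $\chi$ of $\F_g$,
\begin{align}
\Big|\sum_{x,y}\mu_u(x)\nu_v(y)\chi(\langle x,y\rangle)\Big|^{4h^2}
&\le\sum_{x,y}\tilde\mu_u(x)\tilde\nu_v(y)\chi(\langle x,y\rangle)\notag\\
&\le\big(g^{r_a}\|\tilde\mu_u\|_\infty\|\tilde\nu_v\|_\infty\big)^{1/2}
\le g^{-\eta n/2}.\label{eq:amp}
\end{align}
The first inequality is Jensen's inequality with exponent $2h$, applied once in
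each variable. The second holds because the matrix
$[\chi(\langle x,y\rangle)]_{x\in U,y\in V}$ has operator norm $g^{r_a/2}$ and
the measures have mass at most one. The third follows from Lemma
\ref{lem:young} and $a+b\le2n$. Fourier inversion and summation over $(u,v)$ now
give
\[
(\mu\otimes\nu)(\mathcal F_a)\le\frac2g+2(2n+1)^2g^{-\eta n/(8h^2)}\le\frac3g.
\]
The data processing inequality, applied to the indicator of $\mathcal F_a$,
yields $I(a,b)\geq\PP(\mathcal F_a)\log(g/3)-\log2$. By (\ref{eq:info}) and the
choice of $g$, we get $\sum_a\PP(\mathcal F_a)\le\eta n$.

\textit{Step 4: summation.} Outside $\mathcal E_a\cup\mathcal F_a$, we claim that
\begin{equation}\label{eq:point}
u_a+v_a\geq a+b-(r_a+b\Delta_a)-3\eta n.
\end{equation}
If $\Delta_a=2$, the right side is negative. If $\Delta_a=1$, then $R\in U$ or
$C\in V$, so the failure of $\mathcal E_a$ gives $u_a+v_a\geq a-r_a-\eta n$. If
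$\Delta_a=0$, then $R\in U$, $C\in V$, and $\langle R,C\rangle$ equals the corner
bit, so (\ref{eq:point}) follows from the failure of $\mathcal F_a$. On
$\mathcal E_a\cup\mathcal F_a$, inequality (\ref{eq:point}) fails by at most
$2n$.

Since $r_a+b\Delta_a\le(b+1)r_{a+1}-br_a$, these terms sum to at most
$nr_{n-s}\le nd$. Also $\sum_a(a+b)=(n-s)(n-1)$. Substituting in
(\ref{eq:chain}) and using $\kappa<1$, we obtain
\[
D\geq\kappa\big[(n-s)(n-1)-nd-3\eta n^2-2n(\eta n+2n\beta^{\eta n})\big]-4n
\geq\kappa n(n-d)-7\eta n^2
\]
for large $n$, uniformly in $d$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
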